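# A universal threshold for the bootstrap variability of eigenvectors

Claude

*Autonomous unpublished manuscript*

## Summary

Several methods of order determination treat an eigenspace as signal when it is stable under the bootstrap. We ask how stable an eigenspace produced by noise can look. For an asymptotically normal matrix estimator with a consistent bootstrap, whose limiting noise splits the tied eigenvalues, we show that the variability used in the ladle estimator falls below $t$ anywhere inside a tied block with limiting probability at most $t/\{1-\cos(\pi/8)\}<13.14\,t$. The constant depends on neither the dimension, the noise covariance, nor the number of orders searched. A finite-sample version, with an explicit remainder, holds in every dimension for sign-symmetric noise, and there the constant is the best possible. The critical angle $\pi/8$ is optimal even for Gaussian noise. For singular vectors examined at one order through the symmetric dilation, the best asymptotic constant is $4+2\sqrt2$. The bounds yield lower confidence limits for the order that use eigenvectors alone. These detect a spike of any size much larger than $n^{-1/2}$, whereas the ladle estimator can miss spikes much smaller than $n^{-1/3}$.

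*Some key words:* Bootstrap; Familywise error; Half-sampling; Ladle estimator; Order determination; Principal angle.

## 1. Introduction

Many multivariate procedures require the number $d$ of eigenvalues of a symmetric matrix $M$ that lie above a block of tied eigenvalues. In principal component analysis, $M$ is a covariance matrix and the tied value is the noise variance. In canonical correlation analysis and sufficient dimension reduction, the tied value is zero and $d$ is a rank.

One source of information about $d$ is the movement of the leading $k$-dimensional eigenspace of an estimator $\hat M$ under resampling (Daudin et al., 1988; Besse, 1992; Ye & Weiss, 2003). Luo & Li (2016) proved, under regularity conditions that include a nonsingular limiting covariance, that this variability is of order $1/n$ at an eigenvalue gap and at least of order $(\log\log n)^{-2}$ at a tie. Their ladle estimator adds the normalized variability to the normalized scree plot. The approach has since been extended to tensors (Radojičić et al., 2022) and has led to predictor augmentation (Luo & Li, 2021; Radojičić & Virta, 2025).

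These results do not say what an observed variability of, say, 0.003 means. Luo & Li (2016, §5) point out that the criterion of Ye and Weiss comes without a threshold, and in their experiments the best threshold changes with the model. There are good reasons to doubt that a universal one exists. The bootstrap is inconsistent for the spectral decomposition at a tie (Beran & Srivastava, 1985; Eaton & Tyler, 1991). The limiting law of the variability depends on the whole covariance of the noise. Moreover, a search over many orders gives noise many chances to look stable.

We show that a universal threshold does exist. Put

$$\kappa=1-\cos(\pi/8)=0.0761\ldots,$$

and let $f_n(k)$ be the unnormalized variability of Luo & Li (2016), with the search restricted to orders $k\le q$. Under asymptotic normality, bootstrap consistency and a mild nondegeneracy condition,

$$\limsup_{n\to\infty}\ \mathrm{pr}\Big\{\min_{d<k\le q}f_n(k)\le\kappa\alpha\Big\}\le\alpha. \tag{1}$$

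Thus $f_n(k)/\kappa$ is a conservative asymptotic $p$-value that is already adjusted for multiplicity within the tied block. We derive (1) from an inequality for sign-symmetric noise that holds in finite samples and in every dimension, and in which $\kappa$ cannot be improved at any level.

Existing bootstrap tests for ties or rank take other routes. They bound eigenvalue errors (Hall et al., 2009), resample from a fitted null model (Portier & Delyon, 2014; Nordhausen et al., 2022), or use a preliminary estimate of the rank (Chen & Fang, 2019; Choudhury et al., 2026). The closest guarantee based on stability is that of Taeb et al. (2020), who bound the expected overlap of a selected subspace with the complement of the true one, in terms of properties of the base estimator. Bordenave et al. (2020) and Zhu & Kunisky (2026) prove that eigenvectors of large Wigner-type matrices are sensitive to resampling. We know of no earlier bound on the probability of spurious eigenspace stability that is free of the dimension and of the noise law.

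Our coupling draws on the subsample argument of Hartigan (1969) and on the complementary pairs of Meinshausen & Bühlmann (2010) and Shah & Samworth (2013). The passage from an averaged bound to a tail bound resembles that of Meng (1994). The new ingredient is a chain of four eigenspace comparisons, which produces the angle $\pi/8$ and removes the cost of multiplicity. Proofs are collected in the Appendix.

## 2. Variability of eigenvectors and calibrated estimators

For a real symmetric $p\times p$ matrix $A$, let $\lambda_1(A)\ge\cdots\ge\lambda_p(A)$ be its eigenvalues and $\|A\|$ its operator norm. Let $v_1(A),\ldots,v_p(A)$ be corresponding orthonormal eigenvectors, chosen by a fixed measurable rule, and let $U_k(A)$ be the span of the first $k$.

If $\vartheta_1,\ldots,\vartheta_k$ are the principal angles between $U_k(A)$ and $U_k(B)$, put

$$\theta_k(A,B)=\max_i\vartheta_i,\qquad \delta_k(A,B)=1-\prod_i\cos\vartheta_i .$$

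The product is the absolute determinant of the matrix of inner products between orthonormal bases of the two spaces. Hence $\delta_k$ is the discrepancy used by Luo & Li (2016), and

$$1-\cos\theta_k\le\delta_k\le k(1-\cos\theta_k). \tag{2}$$

Let $M^*$ be a resampled version of $\hat M$, and let $E^*$ and $\mathrm{pr}^*$ be conditional on the data. We consider the mean discrepancy and the chance of turning through an angle $\beta$:

$$f(k)=E^*\delta_k(\hat M,M^*),\qquad h_\beta(k)=\mathrm{pr}^*\{\theta_k(\hat M,M^*)\ge\beta\}.$$

Their Monte Carlo versions, based on $N$ independent resamples, are $f_n(k)$ and $h_{n,\beta}(k)$. All four are set to zero at $k=0$. With the ordinary bootstrap and $N=n$, our $f_n$ is the function $f_n^0$ of Luo & Li (2016).

Throughout, the eigenvalues of $M$ satisfy

$$\lambda_d>\lambda_{d+1}=\cdots=\lambda_{d+m}>\lambda_{d+m+1},$$

where $\lambda_0=\infty$ and $\lambda_{p+1}=-\infty$. The columns of the $p\times m$ matrix $V$ are an orthonormal basis of the tied eigenspace. The distance from the tied eigenvalue to the rest of the spectrum is $\Delta$, which is infinite if $m=p$. The search bound satisfies $d<q<d+m$. When the smallest eigenvalues are the tied ones, we may take $q=p-1$.

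**Definition 1.** For $0<\alpha<1$ and a fixed $0<\beta<\pi/8$, the calibrated estimators of $d$ are

$$\hat d_\alpha=\max\{k\le q:f_n(k)\le\kappa\alpha\},\qquad \tilde d_\alpha=\max\{k\le q:h_{n,\beta}(k)\le\alpha/4\}.$$

At $\alpha=0.05$, the first rule selects the largest order whose variability is at most about 0.0038. With $\beta=22^\circ$, the second selects the largest order at which no more than one resample in 80 turns the eigenspace by $22^\circ$ or more.

## 3. Finite-sample characterization of the variability at a tie

Call a random matrix $W$ sign-symmetric if $W$ and $-W$ have the same law. We consider two resampling schemes.

*Scheme A (added noise).* Here $\hat M=M+W$ with $W$ sign-symmetric, and $M^*=\hat M+W'$ with $W'$ an independent copy of $W$.

*Scheme B (half-sampling).* Here $\hat M$ is the mean of $Y_i=M+H_i$ $(i=1,\ldots,n)$, where the $H_i$ are independent and sign-symmetric. The matrix $M^*$ is the mean over a uniformly chosen subset of $\{1,\ldots,n\}$, with $M^*=0$ for the empty set.

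No moments are required, the entries of a noise matrix may be arbitrarily dependent, and the $H_i$ may have different, unknown laws.

Let $D=M^*-M$, except that $D=0$ for an empty subsample. Let $\mu_1\ge\cdots\ge\mu_m$ be the eigenvalues of $V^{\mathrm T}DV$. With $j=q-d$, define

$$g(D)=\min(\mu_1-\mu_{m-j+1},\ \mu_j-\mu_m),\qquad r(D)=\frac{\|D\|^2}{\Delta\,g(D)}.$$

We set $r(D)=\infty$ if $g(D)=0$. If $g(D)>0$ and $\Delta=\infty$, then $r(D)=0$. This ratio compares the second-order effect of the other eigenspaces with the first-order splitting of the tie.

**Theorem 1.** *Under Scheme A or B, let $0<\beta\le\pi/8$ and $\epsilon=\mathrm{pr}\{20\,r(D)>\cos4\beta\}$. For every $t\ge0$,*

$$\mathrm{pr}\Big\{\min_{d<k\le q}f(k)\le t\Big\}\le\frac{t}{1-\cos\beta}+\epsilon^{1/2},\qquad \mathrm{pr}\Big\{\min_{d<k\le q}h_\beta(k)\le t\Big\}\le4t+\epsilon^{1/2}.$$

*In particular, under Scheme A with $M=0$, if $\lambda_q(D)>\lambda_p(D)$ almost surely, then*

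$$\mathrm{pr}\Big\{\min_{1\le k\le q}f(k)\le t\Big\}\le\frac t\kappa,\qquad \mathrm{pr}\Big\{\min_{1\le k\le q}h_{\pi/8}(k)\le t\Big\}\le4t. \tag{3}$$

The reason for (3) can be seen in the sequence

$$W-W',\quad W,\quad W+W',\quad W',\quad W'-W. \tag{4}$$

Each adjacent pair consists of an estimate and one of its resamples, because $W+W'$ is a resample of both $W$ and $W'$. The two ends are negatives of each other, so a leading direction must turn through a right angle in four steps. If the two estimates are stable at different orders, the smaller eigenspace of $W+W'$ lies inside the larger, and the change of order costs nothing.

**Theorem 2.** *Consider Scheme A with $M=0$ and $q=p-1$.*

*(i) For every $0<t\le\kappa$, the supremum of $\mathrm{pr}\{\min_{1\le k<p}f(k)\le t\}$, over all $p$ and all sign-symmetric laws with a density, equals $t/\kappa$.*

*(ii) There is a sequence of dimensions and nonsingular centred Gaussian laws along which $\theta_{p/2}(\hat M,M^*)\to\pi/8$ in probability. Along it, $h_\beta(p/2)\to0$ in probability for every $\beta>\pi/8$.*

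By (ii), no constant multiple of $h_\beta$ is a universally valid $p$-value once $\beta$ exceeds $22.5^\circ$. The linear dependence on $t$ is also necessary for Gaussian noise. For $W=\mathrm{diag}(w,-w)$ with $w$ standard normal, $f(1)=h_{\pi/8}(1)=\Phi(-|w|)$ is uniform on $(0,1/2)$.

**Corollary 1.** *Consider any sequence of problems under Scheme A or B in which $r(D)\to0$ in probability and $N/\log(2q)\to\infty$. Then*

$$\limsup\mathrm{pr}(\hat d_\alpha>d)\le\alpha,\qquad \limsup\mathrm{pr}(\tilde d_\alpha>d)\le\alpha,\qquad \mathrm{pr}(\tilde d_\alpha<d)\to0 .$$

*If $d$ is bounded, then also $\mathrm{pr}(\hat d_\alpha<d)\to0$.*

The corollary places no separate restriction on the growth of $p$.

## 4. Validity under the ordinary bootstrap

We now drop sign-symmetry. Let $p$, $d$, $m$, $q$ and $V$ be fixed, and let $N\to\infty$ with $n$. To include weak signals, we allow $M$ to depend on $n$, subject to $n^{1/2}\Delta\to\infty$.

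*Assumption 1.* The matrix $n^{1/2}(\hat M-M)$ converges in distribution to a centred Gaussian matrix $W$, whose covariance may be singular. The conditional law of $n^{1/2}(M^*-\hat M)$ converges weakly, in probability, to the law of $W$.

*Assumption 2.* The matrix $W_0=V^{\mathrm T}WV$ satisfies $\lambda_i(W_0)>\lambda_{i+1}(W_0)$ almost surely for $i=1,\ldots,q-d$.

Both follow from Assumptions 1 and 2 of Luo & Li (2016). Assumption 2 holds as soon as the support of $W_0$ contains one matrix with distinct eigenvalues, since the discriminant is then a nonzero polynomial on that linear space.

Some such condition is needed. Suppose that $M=\mathrm{diag}(1,0,0)$ and that continuous noise affects only the $(1,3)$ and $(3,1)$ entries. Then $U_2(\hat M)$ and $U_2(M^*)$ both converge to the span of the first two coordinate vectors, and $f_n(2)\to0$ in probability despite the tie.

**Theorem 3.** *In the setting of this section, under Assumptions 1 and 2, for every $t\ge0$ and $0<\beta<\pi/8$,*

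$$\limsup_{n\to\infty}\mathrm{pr}\Big\{\min_{d<k\le q}f_n(k)\le t\Big\}\le\frac t\kappa,\qquad \limsup_{n\to\infty}\mathrm{pr}\Big\{\min_{d<k\le q}h_{n,\beta}(k)\le t\Big\}\le4t .$$

*Each of $\hat d_\alpha$ and $\tilde d_\alpha$ exceeds $d$ with limiting probability at most $\alpha$, and is smaller than $d$ with probability tending to zero.*

Both estimators are therefore asymptotic lower confidence limits for $d$. They are consistent if $\alpha$ tends to zero sufficiently slowly.

## 5. Applications

### 5.1. Principal component analysis

Let $X=Z+\varepsilon$, where $Z$ and $\varepsilon$ are independent, $\mathrm{var}(Z)$ has rank $d\le p-2$, and $\mathrm{var}(\varepsilon)=\sigma^2I_p$. Take $M=\mathrm{var}(X)$ and let $\hat M$ be the sample covariance matrix. Assumption 1 holds for the ordinary bootstrap if $X$ has finite fourth moments (Beran & Srivastava, 1985). Assumption 2 holds if $\varepsilon$ has a density, because no nonzero quadratic form in $V^{\mathrm T}\varepsilon$ is then almost surely constant. Theorem 3 thus applies without ellipticity or estimation of kurtosis.

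For comparison, the ladle estimator minimizes

$$\ell_n(k)=\frac{f_n(k)}{1+\sum_{i=0}^qf_n(i)}+\frac{\lambda_{k+1}(\hat M)}{1+\sum_{i=0}^q\lambda_{i+1}(\hat M)} .$$

A gap of size $\rho$ lowers the second term by order $\rho$, but leaves a variability of order $1/(n\rho^2)$. These balance at $\rho=n^{-1/3}$.

**Proposition 1.** *Let $p\ge3$ and $M=\sigma^2I_p+\rho_nuu^{\mathrm T}$, where $\sigma^2\ge0$ and the unit vector $u$ are fixed, $n^{1/2}\rho_n\to\infty$ and $n^{1/3}\rho_n\to0$. Suppose that Assumptions 1 and 2 hold and that $V^{\mathrm T}Wu$ is not identically zero. Then the ladle estimator equals the true order 1 with probability tending to zero, whereas $\liminf\mathrm{pr}(\hat d_\alpha=1)\ge1-\alpha$.*

### 5.2. The rank of a rectangular matrix

In canonical correlation analysis and inverse regression, $d$ is the rank of a $p_1\times p_2$ matrix $\Lambda$. It is customary to work with $\hat\Lambda\hat\Lambda^{\mathrm T}$, but this admits no universal threshold.

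To see why, let $\Lambda=0$ and let $\hat\Lambda$ be the mean of $n$ copies of $Z\sim N\{0,\mathrm{diag}(1,s^2)\}$. The variability of the first eigenvector of $\hat\Lambda\hat\Lambda^{\mathrm T}$ converges in law to $1-E\{|\cos\angle(Z,Z+Z')|\mid Z\}$, where $Z'$ is an independent copy of $Z$. This tends to zero in probability as $s\to0$. Squaring has erased the change of sign between the two ends of (4).

The remedy is to use the symmetric dilation

$$M=\begin{pmatrix}0&\Lambda\\ \Lambda^{\mathrm T}&0\end{pmatrix},\qquad q=\min(p_1,p_2)>d, \tag{5}$$

with $\hat M$ and $M^*$ defined likewise. Here $\Delta$ is the smallest nonzero singular value of $\Lambda$. We may take $V=\mathrm{diag}(L_0,R_0)$, where $L_0$ and $R_0$ are orthonormal bases of the left and right null spaces. If $n^{1/2}(\hat\Lambda-\Lambda)$ has limit $Z$, Assumption 2 says that the singular values of $L_0^{\mathrm T}ZR_0$ are almost surely distinct and nonzero.

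The finite-sample condition also simplifies. If $D$ is the dilation of $E$, then $g(D)\ge\|L_0^{\mathrm T}ER_0\|$. The condition $r(D)\to0$ in Corollary 1 therefore holds, in any dimensions, when $\|E\|/\Delta\to0$ in probability and $\|E\|/\|L_0^{\mathrm T}ER_0\|=O_P(1)$.

For a single order, the best asymptotic constant can be found exactly.

**Theorem 4.** *For the dilation (5), under the conditions of Theorem 3, every fixed $k$ with $d<k\le q$ satisfies*

$$\limsup_{n\to\infty}\mathrm{pr}\{f_n(k)\le t\}\le\frac{t}{\sin^2(\pi/8)}=(4+2\sqrt2)\,t\qquad(t\ge0).$$

*No smaller constant is valid for all $t$ and all dimensions, even for the ordinary bootstrap of the mean of standard normal vectors.*

Two constants remain undetermined. Theorems 3 and 4 place the best simultaneous constant for $f_n$ under Gaussian limits between $4+2\sqrt2\approx6.83$ and $1/\kappa\approx13.14$. The best constant for $h_{\pi/8}$ in (3) lies between 2 and 4. All our thresholds guard against the worst noise law and may be very conservative for a particular one. Proposition 1 is asymptotic and does not rank the estimators at a given sample size.

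## Appendix: Proofs

### A.1. Two deterministic lemmas

Angles between lines lie in $[0,\pi/2]$ and satisfy the triangle inequality. Every line in $U_k(A)$ is within angle $\theta_k(A,B)$ of some line in $U_k(B)$. We also use the following form of the theorem of Davis & Kahan (1970): if $\lambda_d(A)-\lambda_{d+1}(A)\ge\Delta>\|E\|$, then

$$\sin\theta_d(A,A+E)\le\|E\|/(\Delta-\|E\|). \tag{A1}$$

**Lemma 1.** *Suppose that $r=r(D)\le1/20$. Let $x=v_{d+1}(M+D)$, and let $P$ be the orthogonal projection onto $U_q(M-D)$. Then $\|Px\|\le20r$.*

*Proof.* Subtract a multiple of the identity so that the tied eigenvalue is zero, keeping the same eigenvectors. Write $s=\|D\|$ and $g=g(D)$. Since $g\le2s$, we have $s/\Delta\le2r\le1/10$. Terms divided by $\Delta$ vanish if $\Delta=\infty$.

We first show that

$$\lambda_{d+i}(M+D)\ge\mu_i-2s^2/\Delta\qquad(i=1,\ldots,m). \tag{A2}$$

Take a unit vector $w$ in the $(d+i)$-dimensional space $U_d(M)\oplus VU_i(V^{\mathrm T}DV)$, and let $a$ be the length of its component in $U_d(M)$. If $d=0$, then $w^{\mathrm T}(M+D)w\ge\mu_i$. Otherwise,

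$$w^{\mathrm T}(M+D)w\ge\mu_i(1-a^2)+(\Delta-s)a^2-2sa\ge\mu_i+(\Delta-2s)a^2-2sa\ge\mu_i-\frac{s^2}{\Delta-2s}.$$

The Courant–Fischer formula gives (A2).

Put $\nu=\lambda_{d+1}(M+D)$, so that $|\nu|\le s$ by Weyl's inequality. Apply (A2) to $D$ with $i=1$ and to $-D$ with $i=j$. This gives

$$\nu+\lambda_q(M-D)\ge\mu_1-\mu_{m-j+1}-4s^2/\Delta\ge(1-4r)g>0. \tag{A3}$$

Let $z=(I-VV^{\mathrm T})x$. Then $Mz=Mx=(\nu I-D)x$, so $\|z\|\le2s/\Delta\le4r$. The same identity gives

$$(M-D+\nu I)(x-2z)=2(D-\nu I)z .$$

The right side has norm at most $8s^2/\Delta=8rg$. Since $P$ commutes with $M-D$, (A3) implies $\|P(x-2z)\|\le8r/(1-4r)\le10r$. Hence $\|Px\|\le10r+2\|z\|\le18r$. □

**Lemma 2.** *Suppose that $0<\beta\le\pi/8$ and $20\,r(D)\le\cos4\beta$. For any symmetric matrices $A,C,A'$ and any $k,l\in\{d+1,\ldots,q\}$,*

$$\theta_k(M+D,A)+\theta_k(A,C)+\theta_l(C,A')+\theta_l(A',M-D)\ge4\beta .$$

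*Proof.* Since $r(-D)=r(D)$, we may reverse the chain if necessary and assume $k\le l$. Start with the line spanned by $x=v_{d+1}(M+D)$, which lies in $U_k(M+D)$. Move to a nearest line in $U_k(A)$, and then to a nearest line in $U_k(C)$. This line also lies in $U_l(C)$. Move on to $U_l(A')$, and finally to $U_l(M-D)$.

The four moves are bounded by the four angles in the statement. The last line lies in $U_q(M-D)$, so by Lemma 1 the cosine of its angle with $x$ is at most $\cos4\beta$. The triangle inequality completes the proof. □

### A.2. Proof of Theorem 1

We construct two copies of the data, with estimates $\hat M$ and $\hat M'$, and matrices $C$, $C_+$, $C_-$ and $D$, such that:

(a) given the first data set, each of $C$ and $C_+$ has the law of its resampled estimate;

(b) given the second data set, each of $C$ and $C_-$ has the law of its resampled estimate;

(c) $D$ has the law specified in §3, and $C_\pm=M\pm D$ whenever $r(D)<\infty$;

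(d) if $\mathcal A$ is an event determined by the first data set and $\mathcal A'$ is the same event for the second, then $\mathrm{pr}(\mathcal A\cap\mathcal A')\ge\mathrm{pr}(\mathcal A)^2$.

For Scheme A, take $\hat M=M+W$, $\hat M'=M+W'$, $C=M+W+W'$, $D=W-W'$ and $C_\pm=M\pm D$. All four properties follow from independence and sign-symmetry.

For Scheme B, let $\sigma_i,\sigma_i'$ be independent uniform signs, independent of $H=(H_1,\ldots,H_n)$. Set $Y_i=M+\sigma_iH_i$ and $Y_i'=M+\sigma_i'H_i$. Each sample has the law of the data. The set $J=\{i:\sigma_i=\sigma_i'\}$ is uniform and independent of $(H,\sigma)$. It is also independent of $(H,\sigma')$, and the same statements hold for $J^c$.

Let $C$ be the common mean of the two samples over $J$, and let $C_+$ and $C_-$ be their respective means over $J^c$. Let $D$ be the mean of $\sigma_iH_i$ over $J^c$. All empty means are zero. This gives (a)–(c). The samples are independent and identically distributed given $H$, so

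$$\mathrm{pr}(\mathcal A\cap\mathcal A')=E\{\mathrm{pr}(\mathcal A\mid H)^2\}\ge\mathrm{pr}(\mathcal A)^2,$$

which is (d).

Now let $\mathcal A=\{\min_{d<i\le q}f(i)\le t\}$ and $a=\mathrm{pr}(\mathcal A)$. Let $k$ and $l$ be the smallest minimizing orders for the first and second data sets. Define

$$T=\delta_k(\hat M,C_+)+\delta_k(\hat M,C)+\delta_l(\hat M',C)+\delta_l(\hat M',C_-).$$

By (a), each of the first two terms, multiplied by $1_{\mathcal A}$, has expectation $E\{1_{\mathcal A}f(k)\}\le ta$. By (b), the same bound holds for each of the last two, multiplied by $1_{\mathcal A'}$. All terms are nonnegative, so $E(1_{\mathcal A\cap\mathcal A'}T)\le4ta$.

Outside an event of probability $\epsilon$, property (c) and Lemma 2 show that the four corresponding angles sum to at least $4\beta$. The function $1-\cos$ is convex and increasing on $[0,\pi/2]$, so (2) then gives $T\ge4c$ with $c=1-\cos\beta$. Using (d),

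$$c(a^2-\epsilon)\le ta. \tag{A4}$$

It follows that $a\le t/c+\epsilon^{1/2}$.

For $h_\beta$, replace each discrepancy by the indicator that the angle is at least $\beta$. At least one of the four indicators equals one, so (A4) holds with $c=1/4$.

Finally, under the conditions of (3), sign-symmetry of $D$ gives $g(D)>0$ almost surely. Hence $r(D)=0$, and we may take $\beta=\pi/8$ with $\epsilon=0$. □

### A.3. Proof of Theorem 2

Let $G$ be a symmetric matrix with independent standard normal entries on and above the diagonal, independent of all other variables.

(i) The upper bound is (3). For the lower bound, fix $0<\pi_0<t/\kappa$. Let $\xi$ take the values $1,-1,0$ with probabilities $\pi_0/2,\pi_0/2,1-\pi_0$. Let $e$ be a unit vector in $\mathbb R^p$, $p\ge3$, and independently let $z$ be uniform on the unit sphere of $e^\perp$. For $\tau>0$, put

$$u=2^{-1/4}e+(1-2^{-1/2})^{1/2}z,\qquad W=\xi uu^{\mathrm T}+\tau G .$$

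This law is sign-symmetric and has a density. The angle $\gamma$ between $u$ and an independent copy $u'$ lies in $(0,\pi/2)$ almost surely, and tends to $\pi/4$ in probability as $p\to\infty$.

Choose orthonormal $b,c$ such that $u=b\cos(\gamma/2)+c\sin(\gamma/2)$ and $u'=b\cos(\gamma/2)-c\sin(\gamma/2)$. The matrices $uu^{\mathrm T}+u'u'^{\mathrm T}$ and $uu^{\mathrm T}-u'u'^{\mathrm T}$ have simple largest eigenvalues, with eigenvectors $b$ and $(b+c)/\sqrt2$. These make angles $\gamma/2$ and $\pi/4-\gamma/2$ with $u$. When $\xi'=0$, the limiting angle as $\tau\to0$ is zero.

On $\{\xi=1\}$, dominated convergence therefore gives, as $\tau\to0$,

$$f(1)\to\frac{\pi_0}{2}E\{2-\cos(\gamma/2)-\cos(\pi/4-\gamma/2)\mid u\}.$$

As $p\to\infty$, the right side tends to $\pi_0\kappa<t$. On $\{\xi=-1\}$ the same holds for $f(p-1)$, because $\delta_{p-1}(A,B)=\delta_1(-A,-B)$ for matrices with simple spectra. Thus the supremum is at least $\pi_0$. Let $\pi_0\uparrow t/\kappa$.

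(ii) Let $S=\mathrm{diag}(1,-1)$ and $T=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $p=2^b$, define

$$\Gamma_i=S^{\otimes(i-1)}\otimes T\otimes I_2^{\otimes(b-i)}\quad(i=1,\ldots,b),\qquad \Gamma(x)=\sum_ix_i\Gamma_i .$$

The $\Gamma_i$ are symmetric, traceless, anticommuting involutions. For a unit vector $x$, the matrix $P_x=\{I+\Gamma(x)\}/2$ is therefore the projection onto $U_{p/2}\{\Gamma(x)\}$. For unit $x$ and $y$, anticommutation gives

$$P_xP_yP_x=\tfrac12(1+x^{\mathrm T}y)P_x .$$

Every principal angle between the two eigenspaces is thus half the angle between the vectors $x$ and $y$.

For independent standard normal $z,z'\in\mathbb R^b$, the angle between $z$ and $z+z'$ tends to $\pi/4$ in probability as $b\to\infty$. Take $W=\Gamma(z)+\tau_bG$. Eigenspaces are continuous at a gap, so the conclusion follows when $\tau_b>0$ decreases fast enough. □

### A.4. Proof of Corollary 1

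By Hoeffding's inequality and a union bound, the Monte Carlo errors tend to zero in probability, uniformly over $k\le q$. For each $\beta<\pi/8$, the quantity $\epsilon$ in Theorem 1 tends to zero. The two bounds on overestimation follow, after letting $\beta\uparrow\pi/8$ in the bound for $f$.

Underestimation is impossible if $d=0$, so let $d\ge1$. We have $\|D\|/\Delta\le2r(D)\to0$ in probability. The probability of an empty subsample tends to zero, since $r(D)=\infty$ on that event.

In both schemes, $\hat M-M$ is a convex combination of two matrices distributed as $D$. These are $W\pm W'$ in Scheme A, and the mean errors over a subset and its complement in Scheme B. Hence $\|\hat M-M\|/\Delta$ and $\|M^*-M\|/\Delta$ tend to zero in probability. By (A1), so does $\theta_d(\hat M,M^*)$. Thus $E\{h_{n,\beta}(d)\}\to0$. If $d$ is bounded, (2) also gives $E\{f_n(d)\}\to0$. □

### A.5. Proof of Theorem 3

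The next lemma is a standard fact of degenerate perturbation theory, in a form that allows $M$ to vary.

**Lemma 3.** *In the setting of §4, let $w_n\to w$ and $\tilde w_n\to\tilde w$ be deterministic symmetric matrices, and let $1\le i<m$. Suppose that $w_0=V^{\mathrm T}wV$ and $\tilde w_0=V^{\mathrm T}\tilde wV$ each have distinct $i$th and $(i+1)$th eigenvalues. Then*

$$\theta_{d+i}(M+n^{-1/2}w_n,\ M+n^{-1/2}\tilde w_n)\to\theta_i(w_0,\tilde w_0),$$

*and likewise for $\delta$.*

*Proof.* Take the tied eigenvalue to be zero. The eigenvectors of $M+n^{-1/2}w_n$ are ordered eigenvectors of $B_n=n^{1/2}M+w_n$. By Weyl's inequality, the eigenvalues of $B_n$ with indices $d+1,\ldots,d+m$ are bounded. For each corresponding unit eigenvector $v$, the vector $n^{1/2}Mv$ is therefore bounded. Since $n^{1/2}\Delta\to\infty$, we get $(I-VV^{\mathrm T})v\to0$.

Multiplying $B_nv=\lambda v$ by $V^{\mathrm T}$ gives $V^{\mathrm T}w_nv=\lambda V^{\mathrm T}v$. Hence every subsequential limit of these $m$ eigenvectors is the image under $V$ of an ordered orthonormal eigenbasis of $w_0$. The span of the first $i$ of them thus converges to $VU_i(w_0)$.

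By (A1), the span of the first $d$ eigenvectors approaches $U_d(M)$. So the angle between $U_{d+i}(M+n^{-1/2}w_n)$ and $U_d(M)\oplus VU_i(w_0)$ tends to zero. The same holds for $\tilde w_n$, and the common summand contributes only zero principal angles. □

Let $W_n=n^{1/2}(\hat M-M)$, let $Q_n$ be the conditional law of $n^{1/2}(M^*-\hat M)$, and let $Q$ be the law of $W$. By Assumption 1, $(W_n,Q_n)\to(W,Q)$ in distribution. The exact bootstrap expectations are functions of this pair. By Skorokhod's representation, we may therefore assume almost sure convergence when finding their limiting law.

Let $W_0'$ be an independent copy of $W_0$. The sum $W_0+W_0'$ has the law of $\sqrt2W_0$, so it too satisfies Assumption 2. Lemma 3, Fubini's theorem and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) give, jointly for $i=1,\ldots,q-d$,

$$f(d+i)\to E\{\delta_i(W_0,W_0+W_0')\mid W_0\}. \tag{A5}$$

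The Monte Carlo errors have variance at most $1/N$, so $f_n$ has the same limiting law.

The right side of (A5) is the variability under Scheme A with zero signal and noise $W_0$. Assumption 2 supplies the condition in (3). The first bound now follows from the portmanteau theorem for closed sets.

For the second bound, choose a continuous $L$ with $1(\theta\ge\pi/8)\le L(\theta)\le1(\theta\ge\beta)$. The argument for (A5) applies to $E^*L(\theta_{d+i})$. This quantity is at most $h_\beta(d+i)$, and its limit is at least the value of $h_{\pi/8}(i)$ for the noise $W_0$. Apply the second part of (3).

Finally, if $d\ge1$, Assumption 1 and (A1) imply $\theta_d(\hat M,M^*)\to0$ in probability. So $f_n(d)$ and $h_{n,\beta}(d)$ tend to zero in probability, which excludes underestimation. □

### A.6. Proof of Proposition 1

The claim about $\hat d_\alpha$ follows from Theorem 3. For the ladle, let $x=v_1(\hat M)$ and $\theta=\theta_1(\hat M,M^*)$. Since $x$ is an eigenvector of $\hat M$,

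$$\|(I-xx^{\mathrm T})(M^*-\hat M)x\|\le\|\{M^*-\lambda_1(M^*)I\}x\|\le\{\lambda_1(M^*)-\lambda_p(M^*)\}\sin\theta .$$

Here $xx^{\mathrm T}\to uu^{\mathrm T}$ and $\{\lambda_1(M^*)-\lambda_p(M^*)\}/\rho_n\to1$ in probability. The conditional law of $n^{1/2}$ times the left side converges in probability to that of $\|V^{\mathrm T}Wu\|$, which is almost surely positive.

Hence there is a $c>0$ such that, with probability tending to one, at least a third of the resamples have $\sin\theta\ge c/(n^{1/2}\rho_n)$. Since $1-\cos\theta\ge(\sin^2\theta)/2$, on this event $f_n(1)\ge c^2/(6n\rho_n^2)$.

The first denominator in $\ell_n$ is at most $p$, and the second is at least $1+o_P(1)$. With probability tending to one, therefore,

$$\ell_n(1)-\ell_n(0)\ge\frac{c^2}{6pn\rho_n^2}-2\rho_n>0,$$

because $n\rho_n^3\to0$. □

### A.7. Proof of Theorem 4

By (A5), it suffices to treat Scheme A with zero signal, noise equal to the dilation of the Gaussian matrix $L_0^{\mathrm T}ZR_0$, and order $i=k-d$. By Assumption 2, each of the five rectangular matrices underlying (4) almost surely has distinct nonzero singular values.

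For such a matrix, let the columns of $L$ and $R$ be its first $i$ pairs of left and right singular vectors. The leading $i$-dimensional eigenspace of its dilation has orthonormal basis $2^{-1/2}(L^{\mathrm T},R^{\mathrm T})^{\mathrm T}$. The matrix $S=i^{-1/2}LR^{\mathrm T}$ is uniquely determined, has unit Frobenius norm, and changes sign when the rectangular matrix does.

For two such matrices, put $X=L^{\mathrm T}\tilde L$, $Y=R^{\mathrm T}\tilde R$ and $s=\langle S,\tilde S\rangle=\mathrm{tr}(XY^{\mathrm T})/i$. Their dilations have discrepancy $\delta_i=1-|\det\{(X+Y)/2\}|$. We claim that

$$\delta_i\ge(1-s)/2. \tag{A6}$$

For $i=1$, this is the inequality $|X+Y|\le1+XY$ on $[-1,1]^2$. For $i\ge2$, we have $\|X\|_F^2\le i$ and $\|Y\|_F^2\le i$, so the arithmetic–geometric mean inequality gives

$$\Big|\det\frac{X+Y}2\Big|\le\Big(\frac{\|X+Y\|_F^2}{4i}\Big)^{i/2}\le\Big(\frac{1+s}2\Big)^{i/2}\le\frac{1+s}2 .$$

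Let $S_0,\ldots,S_4$ correspond to the five terms of (4), so that $S_4=-S_0$. As in the bound of Cirel'son (1980),

$$\sum_{a=1}^4\langle S_{a-1},S_a\rangle=\langle S_1,S_2+S_0\rangle+\langle S_3,S_2-S_0\rangle\le\|S_2+S_0\|_F+\|S_2-S_0\|_F\le2\sqrt2 .$$

By (A6), the four discrepancies sum to at least $2-\sqrt2=4\sin^2(\pi/8)$. Repeat the argument for (A4) with $\mathcal A=\{f(i)\le t\}$, both orders equal to $i$, $c=\sin^2(\pi/8)$ and $\epsilon=0$. This proves the upper bound.

For sharpness, let $\Lambda=0$, $p_2=1$ and $k=1$, and let $\hat\Lambda$ be the mean of $n$ standard normal vectors in $\mathbb R^{p_1}$. The limit in (A5) is

$$\tfrac12E\Big\{1-\frac{z^{\mathrm T}(z+z')}{\|z\|\,\|z+z'\|}\ \Big|\ z\Big\},$$

with $z,z'$ independent and standard normal. As $p_1\to\infty$, this tends in probability to $(1-2^{-1/2})/2=\sin^2(\pi/8)$. For every $t>\sin^2(\pi/8)$, the quantity $\liminf_n\mathrm{pr}\{f_n(1)\le t\}$ can therefore be made arbitrarily close to one. □

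## References

Beran, R. & Srivastava, M. S. (1985). Bootstrap tests and confidence regions for functions of a covariance matrix. *Ann. Statist.* **13**, 95–115.

Besse, P. (1992). PCA stability and choice of dimensionality. *Statist. Prob. Lett.* **13**, 405–10.

Bordenave, C., Lugosi, G. & Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Prob. Theory Rel. Fields* **177**, 1103–35.

Chen, Q. & Fang, Z. (2019). Improved inference on the rank of a matrix. *Quant. Econ.* **10**, 1787–824.

Choudhury, M., Das, D. & Chatterjee, A. (2026). Low rank matrix estimation and asymptotic theory of bootstrap. arXiv:2612.09850.

Cirel'son, B. S. (1980). Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* **4**, 93–100.

Daudin, J. J., Duby, C. & Trécourt, P. (1988). Stability of principal component analysis studied by the bootstrap method. *Statistics* **19**, 241–58.

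Davis, C. & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Eaton, M. L. & Tyler, D. E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. *Ann. Statist.* **19**, 260–71.

Hall, P., Lee, Y. K., Park, B. U. & Paul, D. (2009). Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues. *Bernoulli* **15**, 380–401.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Am. Statist. Assoc.* **64**, 1303–17.

Luo, W. & Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103**, 875–87.

Luo, W. & Li, B. (2021). On order determination by predictor augmentation. *Biometrika* **108**, 557–74.

Meinshausen, N. & Bühlmann, P. (2010). Stability selection. *J. R. Statist. Soc.* B **72**, 417–73.

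Meng, X.-L. (1994). Posterior predictive $p$-values. *Ann. Statist.* **22**, 1142–60.

Nordhausen, K., Oja, H. & Tyler, D. E. (2022). Asymptotic and bootstrap tests for subspace dimension. *J. Mult. Anal.* **188**, 104830.

Portier, F. & Delyon, B. (2014). Bootstrap testing of the rank of a matrix via least-squared constrained estimation. *J. Am. Statist. Assoc.* **109**, 160–72.

Radojičić, U., Lietzén, N., Nordhausen, K. & Virta, J. (2022). Order determination for tensor-valued observations using data augmentation. arXiv:2207.10423.

Radojičić, U. & Virta, J. (2025). Dimension estimation in PCA model using high-dimensional data augmentation. arXiv:2502.04220.

Shah, R. D. & Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Statist. Soc.* B **75**, 55–80.

Taeb, A., Shah, P. & Chandrasekaran, V. (2020). False discovery and its control in low rank estimation. *J. R. Statist. Soc.* B **82**, 997–1027.

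van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Ye, Z. & Weiss, R. E. (2003). Using the bootstrap to select one of a new class of dimension reduction methods. *J. Am. Statist. Assoc.* **98**, 968–79.

Zhu, X. & Kunisky, D. (2026). Generalized noise sensitivity of eigenvectors: all eigenvectors, inhomogeneous variance profiles, and dependent resampling. arXiv:2602.15994.
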